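# A Linear Rank Threshold for Lift-Independence in the $p$-adic Simpson Correspondence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-adic Simpson correspondence for a curve of genus $g$ depends on a lift of the curve. A semistable Higgs bundle of rank $r$ that is unaffected by this choice is known to have zero Higgs field when $g\ge r^2+1$. We show that on a general curve, and on the modular curves $X(N)$ and $X_0(N)$ with $N$ prime, the true threshold is linear. The least rank of a semistable lift-independent Higgs bundle with nonzero Higgs field lies between $cg$ and $\lceil g/2\rceil+2$, for an absolute constant $c>0$. More precisely, varying the lift moves every semistable Higgs bundle with nonzero Higgs field in at least $cg-r$ independent directions. The upper bound holds on every curve and comes from the Heisenberg group. The lower bound replaces Clifford's theorem by a rank estimate along random paths on a hyperbolic surface.

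## 1 Introduction

The $p$-adic Simpson correspondence relates Higgs bundles on a curve over $\mathbb C_p$ to generalized representations of its fundamental group [3, 4, 6]. It requires the choice of a first-order lift of the curve. Higgs bundles with zero Higgs field are unaffected by this choice, and one would like to know which others are.

Ju et al. [1, §5.1.2] report on an exploration of this question with the agent Rethlas, written up in detail by Pan and Yu [2]. The starting point was a conjecture that a semistable lift-independent Higgs bundle of rank $r$ has zero Higgs field when $g\gg r$. They obtained this for $g\ge r^2+1$, together with a counterexample of rank $36$ in genus $2$. These results leave open how large $g$ must really be.

The square reflects a limit of the available method. Clifford's theorem controls a bundle whose rank is smaller than $g$, and the relevant bundle here is $\mathcal End(H)$, of rank $r^2$. For arbitrary semistable bundles Clifford's bound is sharp. An improvement must therefore use the fact that $\mathcal End(H)$ is a tensor product.

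We prove an estimate for $\mathcal Hom(A,B)$ in which the product of the ranks of $A$ and $B$ is replaced by their sum. It holds on curves whose hyperbolic geometry resembles that of an expander graph. It gives a linear lower bound for the threshold on general curves and on modular curves. An explicit construction gives a linear upper bound on every curve.

Section 2 reviews earlier work, and Section 3 sets up the $p$-adic and complex sides of the argument. Section 4 states the main theorems and sketches the proof. Section 5 treats arbitrary curves and explains what remains open, and Section 6 concludes. Complete proofs are in Appendices A and B.

## 2 Related Work

### 2.1 Dependence on the lift

The correspondence is due to Faltings [3] and was developed by Abbes, Gros and Tsuji [4] and by Heuer [6]. Its dependence on the lift is studied in [5, §4.15]. Pan and Yu [2] introduced lift-independence and its cohomological form. They gave the bound $g\ge r^2+1$ and both nilpotent and non-nilpotent examples. Lift-independence is also the subject of [7], and a closely related map appears over $\mathbb C$ as the non-abelian Kodaira–Spencer map [8]. We are not aware of an earlier linear lower bound that covers nilpotent Higgs fields.

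### 2.2 Clifford bounds and spectral methods

The Clifford argument comes from Landesman and Litt [9, 10], where it also produces square-root bounds. Lemma 12 below is a version of it, and our use of the Harder–Narasimhan filtration in Lemma 9 follows [9].

Abramovich [11] used a spectral gap to bound the gonality of modular curves, and Marković and Tošić [12] used one in the study of Prym representations. Two further ingredients come from other subjects. Lemma 10 is the forward–backward martingale decomposition of Lyons and Zheng, in the discrete form of [13]. Bounding a rank from below by correlation with a sparse matrix is in the spirit of the design matrix bounds of [14].

## 3 Overview of the Framework

### 3.1 The $p$-adic side: changing the lift

We use the setting of [1]. Let $X$ be a connected smooth proper curve of genus $g\ge2$ over $\mathbb C_p$, with a smooth formal model $\mathfrak X$. Each lift of $\mathfrak X$ to $A_{\inf}/\xi^2$ gives an equivalence from Hitchin-small $\widehat{\mathcal O}^+_X$-bundles to Hitchin-small Higgs bundles $(H,\theta)$ on $\mathfrak X$. After trivializing the twist, the lifts form a torsor under $H^1(\mathfrak X,T_{\mathfrak X})$. We need one property of these equivalences.

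**Cited Result 1** (change of lift; [3], [5, §4.15], [2, §2]). *Suppose two lifts differ by the class $v$ of a Čech cocycle $(v_{ij})$. The composite of one equivalence with the inverse of the other sends $(H,\theta)$ to the Higgs bundle $(H,\theta)^v$ obtained by regluing along the automorphisms $\exp(\theta(v_{ij}))$.*

Conventions for the sign and normalization of $v$ play no role below. The Higgs bundle is *lift-independent* if $(H,\theta)^v\cong(H,\theta)$ for all $v$. Semistability refers to the generic fibre, which we regard as an algebraic curve.

Let $V$ be a vector bundle on a curve, and view $\theta\in H^0(V\otimes K_X)$ as a map $T_X\to V$. Put
$$\rho(\theta)=\operatorname{rank}\bigl(\theta_*:H^1(X,T_X)\to H^1(X,V)\bigr).$$
For a Higgs field we take $V=\mathcal End(H)$. Then $\rho(\theta)$ is the number of independent directions in which $H^v$ moves to first order.

### 3.2 The complex side: expanding curves

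Let $\Gamma\subset\mathrm{PSL}_2(\mathbb R)$ be a lattice, and let $|Y|$ be the area of $Y=\Gamma\backslash\mathbb H$. A point of $Y$ is *$R$-thick* if its lifts are moved by more than $2R$ by every nontrivial element of $\Gamma$.

**Definition 2.** A compact Riemann surface is *$(\lambda,R)$-expanding* if it is the compactification of such a $Y$ with the following properties:

1. The Laplacian on functions of mean zero in $L^2(Y)$ has spectrum in $[\lambda,\infty)$.
2. The $R$-thick points have area at least $|Y|/2$.

By Gauss–Bonnet, $|Y|\ge4\pi(g-1)$. Semistability and $\rho$ are algebraic notions, so estimates over $\mathbb C$ transfer to $\mathbb C_p$ through any field isomorphism.

## 4 Resolution of the Threshold Problem for General and Modular Curves

### 4.1 The threshold problem

Let $r(\mathfrak X)$ be the least rank of a semistable, Hitchin-small, lift-independent Higgs bundle on $\mathfrak X$ with $\theta\neq0$. The theorem of [1, 2] gives $r(\mathfrak X)\ge\sqrt g$.

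**Problem.** How does $r(\mathfrak X)$ grow with $g$?

In this paper a *modular curve* means $X(N)$ for any $N$, or $X_0(N)$ for $N$ prime.

**Theorem 3.** *There are an absolute constant $c>0$ and, for each $g\ge2$, a dense Zariski open subset $U_g\subset\mathcal M_g$ defined over $\mathbb Q$, with the following properties. Let $X$ be a curve of genus $g$ over $\mathbb C_p$ that lies in $U_g$ or is a modular curve.*

1. *Every semistable Higgs bundle $(H,\theta)$ of rank $r$ on $X$ with $\theta\ne0$ satisfies $\rho(\theta)\ge cg-r$.*
2. *If $X$ has a smooth formal model $\mathfrak X$, then*
$$cg\ \le\ r(\mathfrak X)\ \le\ \lceil g/2\rceil+2 .$$

The constant is independent of $p$. The lower bounds rest on the following estimate.

**Theorem 4.** *For each $\lambda\in(0,1/4]$ there are $R,c_\lambda>0$ with the following property. Let $X\supset Y$ be $(\lambda,R)$-expanding, and let $A,B$ be stable bundles on $X$ with slopes $\mu(A)\ge\mu(B)$. Then every nonzero $\theta\in H^0(\mathcal Hom(A,B)\otimes K_X)$ satisfies*
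$$\rho(\theta)+\operatorname{rk}A+\operatorname{rk}B\ \ge\ c_\lambda|Y| .$$

### 4.2 Overview of the mathematical proof

The argument in Appendix A has four steps.

1. **Reduce to two stable bundles.** The Higgs field induces a nonzero map between stable subquotients $A,B$ of $H$ with $\mu(A)\ge\mu(B)$. Passing to this map increases $\rho$ by at most $2r$.
2. **Construct many one-forms.** We choose $n$ large disjoint discs, with $n$ proportional to $|Y|$. To the $j$-th disc we attach a $\mathcal Hom(A,B)$-valued form $\omega_j=\nabla s_j+h_j$ of bounded norm. The $h_j$ span a space of dimension at most $\rho(\theta)$.
3. **Integrate along a path.** We integrate the $\omega_j$ along a path, and evaluate on a vector of $A$ fixed at its start and a covector of $B$ fixed at its end. The resulting element of $\mathbb C^n$ lies in a subspace of dimension at most $\rho(\theta)+\operatorname{rk}A+\operatorname{rk}B$. This subspace depends only on the data at the two endpoints. Here the tensor structure is used.
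4. **Make the path random.** The $j$-th coordinate is correlated with the crossings of the $j$-th disc. The spectral gap makes the crossings in the middle of the path almost independent of the endpoints. This forces the subspace in Step 3 to have dimension proportional to $n$.

## 5 Results on Arbitrary Curves

### 5.1 Additional results

The *stable factors* of a vector bundle are the Jordan–Hölder factors of the graded pieces of its Harder–Narasimhan filtration.

**Theorem 5.** *Let $\mathfrak X$ be a smooth formal model of any curve of genus $g\ge2$ over $\mathbb C_p$.*

1. *There is a semistable, Hitchin-small, lift-independent Higgs bundle of degree $0$ and rank $\lceil g/2\rceil+2$ with $\theta\neq0$.*
2. *Let $(H,\theta)$ be semistable and lift-independent of rank $r$, with $\theta\ne0$. If the stable factors of $H$ have rank at most $s$, then $r\ge(g-s^2)/2$.*
3. *If $(H,\theta)$ is lift-independent of rank $r$ and $\theta$ is not nilpotent, then $r\ge g$.*

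The bundle in (1) is an iterated extension of trivial line bundles. Thus, among bundles whose stable factors have rank $o(\sqrt g)$, the threshold is $(\tfrac12+o(1))g$ on every curve. Part (3) is the Clifford argument applied to the spectral curve.

### 5.2 Limitations

We do not prove the linear lower bound for every curve. Hyperelliptic curves of large genus, for example, are not expanding. By Theorem 5, any examples of rank $o(g)$ must be nilpotent and must have a stable factor of rank at least $(1-o(1))\sqrt g$. The constant $c$ produced by the proof is small, so Theorem 3 improves on $\sqrt g$ only for large $g$.

## 6 Conclusion

On general curves and on modular curves, the condition $g\gg r$ in the conjecture of [1] can be taken to be linear, and this order is optimal. Well below the threshold, a nonzero Higgs field makes the correspondence vary in a positive proportion of all directions of lifts. It remains open whether $r(\mathfrak X)$ is asymptotic to $g/2$ for all curves.

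## Appendix A. Mathematical Proof of the Linear Threshold

### From lift-independence to cohomology

The first lemma is the cohomological criterion of [2]. We prove it in the form we need.

**Lemma 6.** *Let $(H,\theta)$ be lift-independent, and let $\mathcal Z\subset\mathcal End(H)$ be the centralizer of $\theta$ on $X$. Then $\theta_*:H^1(T_X)\to H^1(\mathcal Z)$ is zero. In particular $\rho(\theta)=0$.*

*Proof.* Fix $v\in H^1(\mathfrak X,T_{\mathfrak X})$. The Higgs bundles $(H,\theta)^{tv}$ form a family over a small rigid disc with coordinate $t$. The sheaf of Higgs morphisms from the constant family to this family is locally the pullback of $\mathcal Z$, so it is a vector bundle.

All members of the family are isomorphic, so this bundle has constant $h^0$ on the fibres. By cohomology and base change, the identity at $t=0$ extends to a section. On the $i$-th chart write this section as $1+tn_i$ modulo $t^2$, with $n_i$ a section of $\mathcal Z$. The gluing condition gives $\theta(v_{ij})=n_i-n_j$. Hence $\theta_*v=0$, and such classes $v$ span $H^1(X,T_X)$. ∎

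### Reduction of the problem to stable bundles

We now work over $\mathbb C$.

**Cited Result 7** (Takeuchi; [15, Theorem 1.9.15]). *An essentially small $\mathbb C$-linear abelian category with finite-dimensional Hom spaces and objects of finite length is equivalent to the category of finite-dimensional comodules over a coalgebra whose simple comodules are one-dimensional.*

**Lemma 8.** *In such a category, let $\pi:A'\to A$ be an epimorphism and $\iota:B\to B'$ a monomorphism, with $A$ and $B$ simple. The kernel of $\operatorname{Ext}^1(A,B)\to\operatorname{Ext}^1(A',B')$ has dimension at most $\operatorname{length}A'+\operatorname{length}B'$.*

*Proof.* Take finitely many linearly independent classes in the kernel. By Cited Result 7, the corresponding extensions and $A',B'$ are comodules over a finite-dimensional subcoalgebra. Hence they are modules over its dual algebra $\mathcal R$, and their dimensions equal their lengths. Identify $A$ and $B$ with $\mathbb C$ as vector spaces.

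An extension of $A$ by $B$ is described by the off-diagonal entry of the action, which is a linear form $d$ on $\mathcal R$. Its class depends linearly on $d$. If the class lies in the kernel, there is a linear map $s:A'\to B'$ with
$$d(a)\,\iota\pi=as-sa\qquad(a\in\mathcal R).$$
Fix $u\in A'$ with $\pi(u)=1$ and $\varphi\in B'^*$ with $\varphi\iota=1$. Then
$$d(a)=\varphi\bigl(a\cdot su\bigr)-(\varphi s)(au).$$
So $d$ lies in the image of a fixed linear map $B'\oplus A'^*\to\mathcal R^*$. ∎

**Lemma 9.** *Let $(H,\theta)$ be a semistable Higgs bundle of rank $r$ with $\theta\neq0$. There are stable factors $A,B$ of $H$ with $\mu(A)\ge\mu(B)$, and a nonzero map $\theta_0:A\to B\otimes K_X$ with $\rho(\theta_0)\le\rho(\theta)+2r$.*

*Proof.* Refine the Harder–Narasimhan filtration to a filtration $0=H_0\subset H_1\subset\cdots\subset H$ whose quotients are the stable factors. If $H$ is a semistable vector bundle, put $e=0$. Otherwise let $H_e$ be the maximal destabilizing subbundle, which is not $\theta$-invariant.

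Choose $i$ minimal with $\theta(H_i)\not\subset H_e\otimes K_X$, and then $j$ minimal with $\theta(H_i)\subset H_j\otimes K_X$. Thus $j>e$, and $i\le e$ in the unstable case. Set $A=H_i/H_{i-1}$ and $B=H_j/H_{j-1}$. The induced map $H_i\to(H/H_{j-1})\otimes K_X$ factors through a nonzero map $\theta_0:A\to B\otimes K_X$. The composite
$$H^1(T_X)\xrightarrow{\theta_{0*}}\operatorname{Ext}^1(A,B)\longrightarrow\operatorname{Ext}^1(H_i,H/H_{j-1})$$
factors through $\theta_*$, so it has rank at most $\rho(\theta)$.

In the unstable case the second arrow is injective, because $\operatorname{Hom}(H_{i-1},B)$ and $\operatorname{Hom}(H_i,H/H_j)$ vanish for reasons of slope. In the semistable case its kernel has dimension at most $2r$, by Lemma 8 applied to semistable bundles of slope $\mu(H)$. ∎

The next three subsections prove Theorem 4.

### Construction of the random path

We give $Y$ its uniform probability measure, and $\|\cdot\|$ denotes $L^2$ norms with respect to probability measures. For a one-form, $\|\cdot\|_X$ denotes the usual conformally invariant $L^2$ norm.

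Let $P$ be the operator on $L^2(Y)$ that averages over balls of radius $L$ in $\mathbb H$. It is a function of the Laplacian. Its value at $\nu$ is the mean over such a ball of the spherical function $\phi_\nu$ with eigenvalue $\nu$ [16, Chapter 1]. For $\nu\ge\lambda$ we have $|\phi_\nu|\le\phi_\lambda$, and $\phi_\lambda$ decays exponentially. We may therefore fix $L\ge5$, depending only on $\lambda$, so that the norm of $P$ on functions of mean zero is at most
$$\sigma:=\frac1{400L}.$$
Put $R=L+3$. Since $\operatorname{rk}A\ge1$, it suffices to prove Theorem 4 when $|Y|$ is large in terms of $\lambda$.

A random *step* $e$ starts at a uniform point $e^-\in Y$. It follows the geodesic from a lift of $e^-$ to a uniform point in the ball of radius $L$ about that lift, and is then projected to $Y$. Its endpoint is $e^+$. The reversed step $\bar e$ has the same law as $e$.

Put $k=\lceil|Y|^{1/4}\rceil$ and $\ell=3k$. Let $e_0,\dots,e_{\ell-1}$ be consecutive steps, with vertices $x_0,\dots,x_\ell$. This is a stationary reversible Markov chain with transition operator $P$.

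Let $V$ be a Hermitian bundle on $X$ with a unitary connection. Write $\tau_e$ for parallel transport along $e$, and $\tau_t$ for transport along the path from $x_0$ to $x_t$. For a smooth $V$-valued one-form $\omega$ on $X$, let $\xi(e)\in V_{e^-}$ be the integral of $\omega$ along $e$, transported to $e^-$. The integral along the whole path is
$$S=\sum_{t=0}^{\ell-1}\tau_t^{-1}\xi(e_t)\in V_{x_0}.$$
Put $b(x)=\mathbb E[\xi(e)\mid e^-=x]$, so that $\|b\|\le\|\xi\|$.

**Lemma 10.** *We have $\|\xi\|^2\le L^2\|\omega\|_X^2/|Y|$ and $\mathbb E|S|^2\le4\ell\|\xi\|^2$.*

*Proof.* The geodesic flow preserves Liouville measure, so the point at a fixed fraction of the way along $e$ is uniform on $Y$. The first bound follows by Cauchy–Schwarz.

By the Markov property, the terms of
$$F=\sum_{t=0}^{\ell-1}\tau_t^{-1}\bigl(\xi(e_t)-b(x_t)\bigr)$$
are orthogonal. Hence $\|F\|\le\sqrt\ell\,\|\xi\|$. Let $F'$ be the same sum for the reversed path, transported to $x_0$. By reversibility it satisfies the same bound. Since $\xi(\bar e)=-\tau_e\xi(e)$,
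$$F-F'=2S-b(x_0)+\tau_\ell^{-1}b(x_\ell).$$
Thus $\|S\|\le(\sqrt\ell+1)\|\xi\|$. ∎

### Construction of the one-forms

Let $A,B,\theta$ be as in Theorem 4, and put $V=\mathcal Hom(A,B)$.

**The discs.** Among the $R$-thick points where $\theta\neq0$, choose a maximal set $p_1,\dots,p_n$ with pairwise distances at least $2R$. The open discs of radius $R$ about these points are embedded and disjoint. On each of them we use the Poincaré disc coordinate $z$ centred at $p_j$.

Let $C_j$ be the disc of hyperbolic radius $1$ about $p_j$. It has probability
$$m=\frac{2\pi(\cosh1-1)}{|Y|}>\frac{\pi}{|Y|}.$$
By maximality, the discs of radius $2R$ cover all but finitely many thick points. Hence
$$\delta\le nm\le1\tag{1}$$
for some $\delta>0$ depending only on $\lambda$.

**The metrics.** Choose a smooth nonnegative two-form $\Omega$ of integral $1$ that vanishes on the discs of radius $L+2$ about the $p_j$. By the Narasimhan–Seshadri theorem [17], a stable bundle $E$ has a Hermitian metric with central curvature. After a conformal change of this metric, its curvature satisfies $iF_E=2\pi\mu(E)\,\Omega\cdot\mathrm{id}$.

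Give $A$ and $B$ such metrics, and give $V$ the Hilbert–Schmidt metric, with Chern connection $\nabla=\partial+\bar\partial$. These bundles are flat on the discs of radius $L+2$, where we use parallel unitary frames. For a smooth section $s$ of $V$, integration by parts gives
$$\|\partial s\|_X^2-\|\bar\partial s\|_X^2=2\pi\bigl(\mu(B)-\mu(A)\bigr)\int_X|s|^2\,\Omega\le0.\tag{2}$$

**The forms.** Near $p_j$ write $\theta=\theta(z)\,dz$, and let $\theta_j$ be the constant section $\theta(0)/|\theta(0)|$. Let $\chi_j$ be a smooth radial function with values in $[0,1]$, supported in the disc of radius $L+2$ and equal to $1$ near the closed disc of radius $L+1$. Put
$$\alpha_j=\chi_j\theta_j\,d\bar z,\qquad\text{so that}\qquad\|\alpha_j\|_X^2\le2\pi .$$

By rotational symmetry, $\chi_j(\theta(z)-\theta(0))\,d\bar z$ pairs to zero with every holomorphic section of $V^*\otimes K_X$. Serre duality then shows that $[\alpha_j]$ is a multiple of $\theta_*[\chi_j\,d\bar z\otimes\partial_z]$.

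Take the Hodge decomposition $\alpha_j=\bar\partial s_j+h_j$. The harmonic forms $h_j$ represent classes in the image of $\theta_*$, so they span a space of dimension at most $\rho(\theta)$. Define
$$\omega_j=\nabla s_j+h_j=\alpha_j+\partial s_j .$$
By (2) we have $\|\partial s_j\|_X\le\|\bar\partial s_j\|_X\le\|\alpha_j\|_X$, and so $\|\omega_j\|_X^2\le4\pi$. Let $\xi_j,b_j,S_j$ be the quantities of Lemma 10 for $\omega_j$. Then
$$\|b_j\|\le\|\xi_j\|\le2L\sqrt m,\qquad \mathbb E|S_j|^2\le48L^2km.\tag{3}$$

To record steps leaving $C_j$, set
$$\eta_j(e)=\overline{\bigl(z(e^+)-z(e^-)\bigr)}\;\theta_j\in V_{e^-}\quad\text{if }e^-\in C_j,$$
and $\eta_j(e)=0$ otherwise. Then $|\eta_j(e)|\le2\cdot\mathbf 1_{C_j}(e^-)$. Since $z$ is harmonic, the mean value property gives $\mathbb E[\eta_j(e)\mid e^-]=0$. Inner products below are linear in the first variable.

**Lemma 11.** *If $|Y|$ is large in terms of $\lambda$, then for all $j$ and $0\le t<\ell$,*
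$$\operatorname{Re}\mathbb E\bigl\langle S_j,\ \tau_t^{-1}\eta_j(e_t)\bigr\rangle\ge m/24 .$$

*Proof.* We expand $S_j$ as a sum over steps. The steps before $e_t$ contribute zero, because $\eta_j(e_t)$ has mean zero given the past.

Next consider the step $e_t$ itself. Near the closed disc of radius $L+1$ about $p_j$, the connection is flat and $h_j$ is closed. So $\omega_j$ is closed there, with $(0,1)$-part $\theta_j\,d\bar z$. Hence $\omega_j=d(\theta_j\bar z+f)$ with $f$ holomorphic. Writing $x=z(e^-)$ and $y=z(e^+)$, the contribution is
$$m\,\mathbb E\Bigl[\,|y-x|^2+\langle f(y)-f(x),\theta_j\rangle\,(y-x)\ \Big|\ e^-\in C_j\Bigr].$$

The law of $(x,y)$ is invariant under rotations $(x,y)\mapsto(\zeta x,\zeta y)$. After rotation the second term is a holomorphic function of $\zeta$ vanishing at $0$, so it has mean zero. With probability at least $1/2$ the step has length at least $4$, and then $|y|\ge\tanh\frac32$ while $|x|\le\tanh\frac12$. The contribution is therefore at least $m/12$.

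Finally consider the later steps. Define an operator on $L^2(Y,V)$ by
$$(\mathbf P\psi)(x)=\mathbb E[\tau_e^{-1}\psi(e^+)\mid e^-=x].$$
It is self-adjoint, and $|\mathbf P\psi|\le P|\psi|$ pointwise. Put $w(y)=\mathbb E[\tau_e\eta_j(e)\mid e^+=y]$, so that $|w|\le2P\mathbf 1_{C_j}$. The step $e_{t+i}$, for $i\ge1$, contributes
$$\langle\mathbf P^{i-1}b_j,w\rangle=\langle b_j,\mathbf P^{i-1}w\rangle .$$
By (3), its absolute value is at most
$$2\|b_j\|\,\|P^i\mathbf 1_{C_j}\|\le4L\sqrt m\,\bigl(m+\sigma^i\sqrt m\bigr).$$
The sum over $i$ is at most $m(4L\ell\sqrt m+8L\sigma)$. Here $8L\sigma=1/50$, and $4L\ell\sqrt m\le1/50$ for large $|Y|$. The lemma follows, since $\frac1{12}-\frac1{25}>\frac1{24}$. ∎

### The rank estimate

*Proof of Theorem 4.* Put $D=\rho(\theta)+\operatorname{rk}A+\operatorname{rk}B$. Given the path, choose independent standard complex Gaussian vectors
$$u\in A_{x_0},\qquad\varphi\in B^*_{x_\ell}.$$
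Transport them along the path to $u_t\in A_{x_t}$ and $\varphi_t\in B_{x_t}^*$. For $Q\in V_{x_0}$ put $\Lambda(Q)=\varphi_0(Qu)$. Given the path, $u$ and $\varphi_0$ are again independent standard Gaussians. So, conditionally on the path,
$$\mathbb E\bigl[\Lambda(Q)\overline{\Lambda(Q')}\bigr]=\langle Q,Q'\rangle,\qquad \mathbb E|\Lambda(Q)|^4=2\,\mathbb E|Qu|^4\le4|Q|^4.\tag{4}$$

Define random vectors $M,W\in\mathbb C^n$ by
$$M_j=\Lambda(S_j),\qquad W_j=\sum_{k\le t<2k}\Lambda\bigl(\tau_t^{-1}\eta_j(e_t)\bigr).$$
By (1), (3), (4) and Lemma 11,
$$\mathbb E|M|^2\le48L^2k,\qquad\operatorname{Re}\mathbb E\langle M,W\rangle\ge\delta k/24.\tag{5}$$

*The vector $M$ lies in a small subspace.* Since $\omega_j=\nabla s_j+h_j$,
$$M_j=\varphi\bigl(s_j(x_\ell)\,u_\ell\bigr)-\varphi_0\bigl(s_j(x_0)\,u\bigr)+\Lambda\Bigl(\int_{\rm path}h_j\Bigr).$$
Hence $M$ lies in the sum of the images of the following three linear maps to $\mathbb C^n$:
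$$\begin{aligned}
A_{x_\ell}\ni u'&\longmapsto\bigl(\varphi(s_j(x_\ell)u')\bigr)_j,\\
B^*_{x_0}\ni\varphi'&\longmapsto\bigl(\varphi'(s_j(x_0)u)\bigr)_j,\\
\operatorname{span}(h_1,\dots,h_n)^*\ni\psi&\longmapsto\bigl(\psi(h_j)\bigr)_j .
\end{aligned}$$
Let $\Pi$ be the orthogonal projection onto this sum. It has rank at most $D$, and it is a Borel function of $(x_0,u,x_\ell,\varphi)$ alone. Since $\langle M,W\rangle=\langle M,\Pi W\rangle$, Cauchy–Schwarz and (5) give
$$\mathbb E|\Pi W|^2\ge\delta'k,\qquad\delta'=\frac{\delta^2}{24^2\cdot48L^2}.\tag{6}$$

*An upper bound for the same quantity.* The number
$$q_{ij}=\mathbb E\bigl[|\Pi_{ij}|^2\mid\text{path}\bigr]^{1/2}$$
depends only on $(x_0,x_\ell)$. It satisfies $q_{ij}\le1$ and $\sum_{i,j}q_{ij}^2\le D$. Expand $|\Pi W|^2=\langle\Pi W,W\rangle$, and apply Hölder's inequality with exponents $2,4,4$ conditionally on the path. By (4),
$$\mathbb E|\Pi W|^2\le8\sum_{i,j}\ \sum_{k\le t,t'<2k}\mathbb E\bigl[q_{ij}(x_0,x_\ell)\,\mathbf 1_{C_i}(x_t)\,\mathbf 1_{C_j}(x_{t'})\bigr].$$

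One step from a point of any $C_j$ has a density of $L^2$ norm at most $|Y|^{1/2}$. After at least $k$ steps the density is within
$$\varepsilon=|Y|^{1/2}\sigma^{k-1}$$
of the constant $1$ in $L^1$. Given $x_t\in C_i$ and $x_{t'}\in C_j$, the endpoints $x_0$ and $x_\ell$ are independent, and each is this close to uniform.

Let $\bar q_{ij}$ be the mean of $q_{ij}$ over $Y\times Y$, and put
$$G_{ij}=\sum_{k\le t,t'<2k}\mathbb P(x_t\in C_i,\ x_{t'}\in C_j)=\sum_{k\le t,t'<2k}\bigl\langle\mathbf 1_{C_i},P^{|t-t'|}\mathbf 1_{C_j}\bigr\rangle .$$
We have $\sum\bar q_{ij}^2\le D$ and $\sum G_{ij}\le k^2$. Therefore
$$\mathbb E|\Pi W|^2\le8\sum_{i,j}(\bar q_{ij}+2\varepsilon)G_{ij}\le8\sqrt D\,\|G\|_{\rm HS}+16\varepsilon k^2.\tag{7}$$

The functions $m^{-1/2}\mathbf 1_{C_j}$ are orthonormal. The operator $P^a$ is the projection onto the constants plus an operator of norm at most $\sigma^a$. So $G/m$ is the sum of a rank-one matrix of norm at most $k^2$ and a matrix of operator norm at most $k(1+\sigma)/(1-\sigma)\le3k$. For large $|Y|$ we have $k\le m^{-1/2}$, and (1) gives
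$$\|G\|_{\rm HS}\le m\bigl(k^2+3k\sqrt n\bigr)\le4k\sqrt m .$$

Combining this with (6) and (7) yields
$$\delta'\le32\sqrt{Dm}+16\varepsilon k .$$
The last term tends to $0$ as $|Y|\to\infty$. Thus $Dm\ge(\delta'/64)^2$ for large $|Y|$. Since $m$ is an absolute constant divided by $|Y|$, Theorem 4 follows. ∎

### Proof of the main theorem

We use two known facts about hyperbolic surfaces.

- **Random surfaces** (Mirzakhani [18], Monk [19]). Fix $R$. With Weil–Petersson probability tending to $1$ as $g\to\infty$, a closed hyperbolic surface of genus $g$ has first nonzero eigenvalue at least $1/500$, and at least half of its area is $R$-thick.
- **Congruence subgroups** (Selberg [20]). For a congruence subgroup of $\mathrm{PSL}_2(\mathbb Z)$, the spectrum on functions of mean zero lies in $[3/16,\infty)$.

*Proof of Theorem 3.* Take $\lambda=1/500$, and take $R$ from Theorem 4. On a $(\lambda,R)$-expanding curve, Lemma 9 and Theorem 4 give
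$$\rho(\theta)+4r\ge4\pi c_\lambda(g-1)$$
for every semistable Higgs bundle of rank $r$ with $\theta\neq0$. Hence
$$\rho(\theta)+r\ge cg\tag{8}$$
for an absolute constant $c>0$. After decreasing $c$, inequality (8) holds trivially in any fixed bounded range of genera. We may therefore assume that $g$, or the level $N$, is large.

*General curves.* A violation of (8) has $r<cg$. After tensoring by a line bundle, its degree lies in $[0,r)$. Semistable Higgs bundles with these ranks and degrees form a stack of finite type over $\mathcal M_{g,\mathbb Q}$ [21], and $\rho$ is a constructible function on it.

By Chevalley's theorem, the curves that carry a violation of (8) form a constructible set. Its complex points avoid the expanding curves, which have positive Weil–Petersson measure. So the set is not Zariski dense, and we take $U_g$ to be the complement of its closure.

*Modular curves.* It remains to check condition (2) of Definition 2. Choose a compact subset $F_0$ of the standard fundamental domain of $\mathrm{PSL}_2(\mathbb Z)$ containing three quarters of its area. The set $\Sigma$ of nontrivial elements that move some point of $F_0$ by at most $2R$ is finite. For $z\in F_0$, the point $\Gamma\gamma z$ is $R$-thick unless an element of $\Sigma$ fixes the coset $\Gamma\gamma$.

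For large $N$, every element of $\Sigma$ is nontrivial modulo $N$. It then fixes no coset of $\Gamma(N)$. If $N$ is prime, it fixes at most two of the $N+1$ cosets of $\Gamma_0(N)$. So at least half of the area is $R$-thick for large $N$.

Transporting along an isomorphism $\mathbb C_p\cong\mathbb C$ proves part (1). The lower bound in part (2) follows from Lemma 6, and the upper bound is Theorem 5(1). ∎

## Appendix B. Mathematical Proof of the Results on Arbitrary Curves

### Construction of the Heisenberg bundle

*Proof of Theorem 5(1).* Put $n=\lceil g/2\rceil$. For a row vector $a$ and a column vector $b$ of length $n$, and a scalar $f$, write
$$[a,b,f]=\begin{pmatrix}1&a&f\\0&I_n&b\\0&0&1\end{pmatrix},\qquad [a,b,f]\,[a',b',f']=[a+a',\,b+b',\,f+f'+ab'].$$
The matrix unit $Z$ in the upper right corner commutes with all of these matrices, and $Z^2=0$.

Cover $\mathfrak X$ by two affine opens $U_1,U_2$. The module $H^1(\mathfrak X,\mathcal O)$ is free of rank $g\le2n$. So there are a row $x$ and a column $y$ of functions on $U_1\cap U_2$ whose $2n$ entries generate it. Let $H$ be the bundle of rank $n+2$ with transition matrix $[x,y,0]$. It is an iterated extension of copies of $\mathcal O$, hence semistable of degree $0$.

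Let $\omega$ be a nonzero global one-form divisible by a large power of $p$, and put $\theta=\omega Z$. This is a nonzero Hitchin-small Higgs field.

By Cited Result 1, the bundle $H^v$ has transition matrix $[x,y,f]$ with $f=\omega(v_{12})$. By the choice of $x$ and $y$, we can write
$$f=ay-xb+f_1-f_2,$$
where $a,b$ have entries in $\mathcal O_{\mathbb C_p}$ and $f_i\in\mathcal O(U_i)$. Then
$$[a,b,f_1]\,[x,y,0]=[x,y,f]\,[a,b,f_2].$$
The matrices $[a,b,f_i]$ therefore define an isomorphism $H\cong H^v$ on $\mathfrak X$, and they commute with $\theta$. ∎

### The lower bounds

**Lemma 12** (compare [9, §6]). *Let $V$ be a vector bundle all of whose subsheaves have degree at most $0$. Every nonzero map $\theta:T_X\to V$ satisfies $\rho(\theta)\ge g-\operatorname{rk}V$.*

*Proof.* Let $T'\subset V$ be the saturation of the image of $\theta$, and let $-d\le0$ be its degree. The map $H^1(T_X)\to H^1(T')$ is surjective, and $h^1(T')\ge g-1+d$.

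Let $E\subset V/T'$ be the subsheaf generated by global sections. Its preimage in $V$ has degree at most $0$, so $\deg E\le d$. Since $E$ contains a trivial subsheaf of full rank,
$$h^0(V/T')=h^0(E)\le\operatorname{rk}E+\deg E\le\operatorname{rk}V-1+d .$$
The kernel of $H^1(T')\to H^1(V)$ is a quotient of $H^0(V/T')$, and the claim follows. ∎

*Proof of Theorem 5(2).* Take $A,B,\theta_0$ from Lemma 9. In characteristic zero $\mathcal Hom(A,B)$ is semistable, and its slope is at most $0$. Lemmas 12, 9 and 6 give
$$g-s^2\le\rho(\theta_0)\le\rho(\theta)+2r=2r.\qquad∎$$

*Proof of Theorem 5(3).* Trivialize $K_X$ at the generic point and choose a nonzero eigenvalue of $\theta$. Let $\pi:X'\to X$ be the normalization of $X$ in the field it generates, so that $\deg\pi\le r$.

The centralizer $\mathcal Z$ preserves the corresponding generalized eigenspace. The trace on that space defines a map $\mathcal Z\to\pi_*\mathcal O_{X'}$, because the eigenvalues of a regular endomorphism are integral. The composite $T_X\to\mathcal Z\to\pi_*\mathcal O_{X'}$ is nonzero, and it induces zero on $H^1$ by Lemma 6.

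The pullback of $\pi_*\mathcal O_{X'}$ to a Galois closure embeds in a trivial bundle. So all subsheaves of $\pi_*\mathcal O_{X'}$ have degree at most $0$, and Lemma 12 gives $g\le\deg\pi\le r$. ∎
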